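\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{An algorithm and lower bounds for the multiplicative complexity of the discrete fractional Hadamard transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiplicative complexity of the DFRHT}
\institute{}
\maketitle

\begin{abstract}
We give an algorithm that computes the discrete fractional Hadamard transform of length $N=2^n$ with $3N-1$ real multiplications for real data and $7N/2$ for complex data. It uses precomputed constants and $O(N\log N)$ additions. For every fractional order outside a countable set, no algorithm for complex data uses fewer than $7N/2$ real multiplications and divisions, even if multiplications by rational numbers are free. For real data, $3N-1$ is the minimum among linear algorithms that work for all orders and have at most one order-dependent multiplier on each path. Without this restriction we prove the lower bound $5N/2$, again outside a countable set of orders. Combined with a recent algorithm of OpenAI for Kronecker powers, the method needs the same numbers of irrational multiplications and only $o(N\log N)$ operations in total.
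\end{abstract}

\section{Introduction}
\label{sec:intro}

A discrete fractional transform joins the identity to an ordinary discrete transform through a continuous parameter, called its order. Transforms of this kind are used in signal processing, image encryption and watermarking, and the cost of applying them has been studied for many years. The discrete fractional Hadamard transform (DFRHT) of length $N=2^n$ is due to Pei and Yeh \cite{pei}. For a real input vector its direct evaluation takes $2N^2$ real multiplications. Majorkowska-Mech and Cariow \cite{mc} lowered this number to $2\cdot3^n$. Cariow and Majorkowska-Mech \cite{cm} then obtained $N(3n+2)$ real multiplications and $3Nn(n+1)/2$ real additions, and Cariow, Majorkowska-Mech, Papli\'nski and Cariowa \cite{cmpc} reached $O(N)$ multiplications. Further savings have been obtained by changing the definition of the transform \cite{fan}. For the ordinary Hadamard transform, Alman and Rao \cite{ar} improved the leading constant of the operation count, and a recent construction of OpenAI \cite{oai} gives $o(N\log N)$ operations. As far as we know, the least possible number of multiplications for the DFRHT has not been determined.

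In this paper we propose an algorithm with $3N-1$ real multiplications for real data and $7N/2$ for complex data, valid for every order (Theorem~\ref{th:upper}). The second count is the exact minimum over all straight-line programs, for every order outside a countable set (Theorem~\ref{th:general}). The first is the exact minimum over linear algorithms that work for all orders and meet at most one order-dependent multiplier on each path, as the algorithm of \cite{cm} does (Theorem~\ref{th:real}). For unrestricted algorithms on real data our lower bound is only $5N/2$. We also show that the total cost of the DFRHT is at most a constant times that of the ordinary Hadamard transform. With \cite{oai}, this allows the above numbers of irrational multiplications to be combined with $o(N\log N)$ operations in total (Theorem~\ref{th:total}).

The general plan is borrowed from the theory of the discrete Fourier transform developed by Winograd \cite{win}, Auslander and Winograd \cite{aw}, and Heideman and Burrus \cite{hb}. There the transform is reduced by rational operations to independent products in number fields, and a direct sum theorem gives the lower bound. We find such a reduction for the DFRHT and show that it can be carried out quickly with additions alone.

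\section{Mathematical background}
\label{sec:background}

Throughout, $N=2^n$ with $n\ge1$, the imaginary unit is $j$, and $\otimes$ is the Kronecker product. Put
\begin{equation}
\bb F=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
\bb u_0=\begin{bmatrix}1+\sqrt2\\1\end{bmatrix},\qquad
\bb u_1=\begin{bmatrix}1-\sqrt2\\1\end{bmatrix}.
\end{equation}
The normalized Hadamard matrix is $\bb H_N=N^{-1/2}\bb F^{\otimes n}$. The vectors $\bb u_0$ and $\bb u_1$ are orthogonal eigenvectors of $\bb H_2$, with eigenvalues $1$ and $-1$. Up to scale, the sequency-ordered eigenvectors of $\bb H_N$ used in \cite{pei,cm} are
\begin{equation}
\bb v_k=\bb u_{s_n}\otimes\cdots\otimes\bb u_{s_1},\qquad
k=\sum_{i=1}^n2^{n-i}\bigl((s_1+\cdots+s_i)\bmod2\bigr),
\label{eq:eigen}
\end{equation}
where $s_1,\ldots,s_n\in\{0,1\}$. They form an orthogonal basis, and $\bb H_N\bb v_k=(-1)^k\bb v_k$. The DFRHT matrix of real order $a$ is
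\begin{equation}
\bb H_N^a=\sum_{k=0}^{N-1}\omega^k\bb E_k,\qquad
\omega=e^{-j\pi a},\qquad
\bb E_k=\frac{\bb v_k\bb v_k^T}{\|\bb v_k\|^2}.
\label{eq:def}
\end{equation}
The task is to compute the real and imaginary parts of
\begin{equation}
\bb y_N^{(a)}=\bb H_N^a\bb x_N.
\end{equation}

As in \cite{cm}, arithmetic is exact and the constants depending on $N$ and $a$ are prepared in advance. All counts refer to real operations. A subtraction, or a doubling $z+z$, counts as one addition. A \emph{shift} is a multiplication by a power of two; whenever shifts are used, they are listed separately.

\section{Making use of the conjugate pairs of eigenvectors}
\label{sec:structure}

The entries of $\bb v_k$ lie in the field $\QQ(\sqrt2)$. The automorphism $\sqrt2\mapsto-\sqrt2$ of this field, which we call \emph{conjugation}, exchanges $\bb u_0$ and $\bb u_1$. It therefore turns $\bb v_k$ into another vector of the basis (\ref{eq:eigen}), whose index we denote by $k^*$. The leading binary digit of $k$ is $s_1$. Hence $k<N/2$ exactly when the last factor of $\bb v_k$ is $\bb u_0$, and in that case $k^*\ge N/2$.

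The plane spanned by $\bb v_k$ and $\bb v_{k^*}$ has a rational basis. We will decompose the input along these planes, and never along single eigenvectors.

\begin{definition}
A \emph{splitting matrix} is a rational $N\times N$ matrix $\bb Q_N$ with rows $\bb g_0^T,\bb f_0^T,\ldots,\bb g_{N/2-1}^T,\bb f_{N/2-1}^T$ such that
\[
\bb w_k=\bb g_k+\sqrt2\,\bb f_k
\]
is a nonzero multiple of $\bb v_k$ for each $k<N/2$.
\end{definition}

By conjugation, $\bb w_{k^*}=\bb g_k-\sqrt2\,\bb f_k$ is then a nonzero multiple of $\bb v_{k^*}$. In particular, a splitting matrix is invertible.

\begin{example}\label{ex:small}
The matrices
\[
\bb Q_2=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad
\bb Q_4=\begin{bmatrix}1&1&1&-1\\1&0&0&1\\-1&1&1&1\\0&-1&1&0\end{bmatrix}
\]
are splitting matrices, because $\bb u_0^T=[1,1]+\sqrt2\,[1,0]$ and
\begin{align*}
(\bb u_0\otimes\bb u_0)^T&=(1+\sqrt2)\bigl([1,1,1,-1]+\sqrt2\,[1,0,0,1]\bigr),\\
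(\bb u_1\otimes\bb u_0)^T&=[-1,1,1,1]+\sqrt2\,[0,-1,1,0].
\end{align*}
Applying $\bb Q_2$ takes one addition. Applying $\bb Q_4$ takes six, arranged in three butterflies $\bb F$:
\[
x_0\pm x_3,\qquad x_2\pm x_1,\qquad (x_2+x_1)\pm(x_0-x_3).
\]
\end{example}

Larger splitting matrices can be assembled from these two. Let
\begin{equation}
q_N=\begin{cases}N(11n-10)/8&\text{for even }n,\\ N(11n-7)/8&\text{for odd }n.\end{cases}
\label{eq:q}
\end{equation}

\begin{lemma}\label{lem:first}
There is a splitting matrix $\bb Q_N$ such that each of $\bb Q_N$ and $\bb Q_N^T$ can be applied to a real vector with $q_N$ additions and no other operations.
\end{lemma}

\begin{proof}
Example~\ref{ex:small} covers $N=2,4$. For $N\ge8$, let $(\bb g,\bb f)$ be a pair of rows of $\bb Q_4$ and $(\bb g',\bb f')$ a pair of rows of $\bb Q_{N/4}$. Then
\[
(\bb g\pm\sqrt2\,\bb f)\otimes(\bb g'+\sqrt2\,\bb f')
=(\bb g\otimes\bb g'\pm2\,\bb f\otimes\bb f')
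+\sqrt2\,(\bb g\otimes\bb f'\pm\bb f\otimes\bb g').
\]
As the two pairs and the sign vary, the left side runs through nonzero multiples of the vectors $\bb v_k$ with $k<N/2$, each once. We take the two brackets on the right as $\bb g_k$ and $\bb f_k$.

Thus $\bb Q_N$ is applied by first applying $\bb Q_4\otimes\bb Q_{N/4}$, and then performing one doubling and two butterflies on each group of four results. The number of additions is
\[
4q_{N/4}+6\cdot\frac N4+5\cdot\frac N4=q_N.
\]
This procedure writes $\bb Q_N$ as a product of permutation matrices and block diagonal matrices with blocks $[1]$, $[2]$, $\bb F$ and $\bb Q_2$. All these blocks are symmetric, so transposing the product gives a procedure for $\bb Q_N^T$ of the same cost. \qed
\end{proof}

If shifts are allowed, the leading constant $11/8$ can be lowered to $1$. The next construction collects the scalings of all levels into diagonal matrices, a device also used in \cite{ar}.

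\begin{lemma}\label{lem:second}
There is a splitting matrix $\widetilde{\bb Q}_N$ such that each of $\widetilde{\bb Q}_N$ and $\widetilde{\bb Q}_N^T$ can be applied to a real vector with at most $N(n+\sqrt n-1/2)$ additions and $N$ shifts.
\end{lemma}

\begin{proof}
We represent a linear form with coefficients in $\QQ(\sqrt2)$ by the pair $(g,f)$ of rational forms for which it equals $g+\sqrt2f$. Adding two such forms takes two additions. Multiplying one by $\alpha+\beta\sqrt2$, with $\alpha,\beta\in\QQ$, is the rational map
\begin{equation}
(g,f)\mapsto(\alpha g+2\beta f,\ \beta g+\alpha f).
\label{eq:pair}
\end{equation}

Put $m=n-1$ and $\rho=1+\sqrt2$. With $N/2$ additions, the matrix $\bb I_{N/2}\otimes\bb Q_2$ produces the pairs representing the rows of $\bb I_{N/2}\otimes\bb u_0^T$. To obtain all $\bb v_k^T$ with $k<N/2$, it remains to apply $\bb U^{\otimes m}$ to these pairs, where
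\begin{equation}
\bb U=\begin{bmatrix}\bb u_0^T\\ \bb u_1^T\end{bmatrix}
=\begin{bmatrix}1&0\\1&-1\end{bmatrix}
\begin{bmatrix}1&0\\0&2\sqrt2\rho^{-1}\end{bmatrix}
\begin{bmatrix}1&1\\1&0\end{bmatrix}
\begin{bmatrix}\rho&0\\0&1\end{bmatrix}.
\label{eq:U}
\end{equation}
We apply the Kronecker powers of the four factors in turn. Each of the two nondiagonal powers takes $m2^{m-1}$ additions of pairs, that is, $mN/2$ additions.

The diagonal powers have entries $(2\sqrt2)^w\rho^{-w}$ and $\rho^w$, where in each case the exponent $w$ occurs $\binom mw$ times. A common nonzero factor does not affect the splitting property, so we replace $\rho^{\pm w}$ by $\rho^{\pm(w-\lfloor m/2\rfloor)}$. After reordering the pairs, this defines $\widetilde{\bb Q}_N$.

By (\ref{eq:pair}), multiplication by $(2\sqrt2)^w$ takes at most two shifts. Multiplication by $\rho^{\pm1}=\sqrt2\pm1$ takes two additions, since its result is $(f\pm(g\pm f),\,g\pm f)$. The number $\lfloor m/2\rfloor$ is a median of the binomial distribution of $w$. Hence the mean of $|w-\lfloor m/2\rfloor|$ is at most the mean of $|w-m/2|$, which is at most $\sqrt m/2$. Each diagonal stage therefore takes at most $N\sqrt m/2$ additions, and the total is at most $N(1/2+m+\sqrt m)$.

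The transpose of (\ref{eq:pair}) is the same map with $g$ and $f$ interchanged, and the transposed nondiagonal factors still take one addition each. So $\widetilde{\bb Q}_N^T$ has the same cost. \qed
\end{proof}

\section{The proposed DFRHT algorithm}
\label{sec:algorithm}

Fix any splitting matrix $\bb Q_N$. For $0\le l<N$ and $0\le k<N/2$ define
\begin{equation}
\gamma_l=\frac{\omega^l-1}{\|\bb w_l\|^2},\qquad
p_k=\gamma_k+\gamma_{k^*},\qquad
r_k=\sqrt2\,(\gamma_k-\gamma_{k^*}).
\label{eq:constants}
\end{equation}
By (\ref{eq:def}) we have $\bb H_N^a=\bb I_N+\sum_l\gamma_l\bb w_l\bb w_l^T$. Joining the terms with indices $k$ and $k^*$ gives
\begin{equation}
\bb y_N^{(a)}=\bb x_N+\bb Q_N^T\diag(\bb M_0,\ldots,\bb M_{N/2-1})\,\bb Q_N\bb x_N,
\label{eq:algorithm}
\end{equation}
where
\begin{equation}
\bb M_k=\gamma_k\begin{bmatrix}1\\ \sqrt2\end{bmatrix}[1,\sqrt2]
+\gamma_{k^*}\begin{bmatrix}1\\-\sqrt2\end{bmatrix}[1,-\sqrt2]
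=\begin{bmatrix}p_k&r_k\\r_k&2p_k\end{bmatrix}.
\label{eq:block}
\end{equation}
The algorithm evaluates (\ref{eq:algorithm}) from right to left. We now describe how a block $\bb M_k$ is applied to its two inputs $g$ and $f$.

Suppose first that the data are real. For $k\ge1$ we use the familiar three-product factorization of a symmetric matrix,
\begin{equation}
\bb M_k=\bb A_{3\times2}^T\diag(p_k-r_k,\ 2p_k-r_k,\ r_k)\,\bb A_{3\times2},\qquad
\bb A_{3\times2}=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix}.
\label{eq:three}
\end{equation}
It needs one real addition, three products of a complex constant by a real number, and two complex additions. This makes six multiplications and five additions. For $k=0$ we have $\gamma_0=0$. We compute $g-\sqrt2f$ and multiply it by $\gamma_{0^*}$ and by $-\sqrt2\gamma_{0^*}$, which makes five multiplications and one addition.

\begin{example}
Let $N=4$ and take $\bb Q_4$ from Example~\ref{ex:small}. Here $0^*=2$, $1^*=3$ and $\gamma_l=(\omega^l-1)/8$. After computing
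\[
[g_0,f_0,g_1,f_1]^T=\bb Q_4\bb x_4,\qquad z_0=g_0-\sqrt2f_0,\qquad z_1=r_1(g_1+f_1),
\]
we obtain
\[
\bb y_4^{(a)}=\bb x_4+\bb Q_4^T
\begin{bmatrix}\gamma_2z_0\\-\sqrt2\gamma_2z_0\\(p_1-r_1)g_1+z_1\\(2p_1-r_1)f_1+z_1\end{bmatrix}.
\]
For real $\bb x_4$ this takes 11 multiplications and 28 additions. The algorithm of \cite{cm} takes 32 and 36.
\end{example}

Now let the data be complex. Here we use Toom's method of evaluation and interpolation \cite{toom}. To $(g,f)$ we attach the vector $\bb z=[\re g,\im g,\re f,\im f]^T$ and the real cubic polynomial
\[
t(\tau)=\re g+(\re f+\im f)\tau+(\im g)\tau^2+(\im f-\re f)\tau^3.
\]
The number $\zeta=(1+j)/\sqrt2$ satisfies $\zeta^2=j$, $\zeta-\zeta^3=\sqrt2$ and $\zeta+\zeta^3=j\sqrt2$. Consequently $t(\pm\zeta)=g\pm\sqrt2f$. Let $\bb A_{7\times4}$ be the integer matrix that maps $\bb z$ to $[t(-3),t(-2),\ldots,t(3)]^T$. By Lagrange interpolation there are real constants $d_{k,-3},\ldots,d_{k,3}$ such that
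\[
\re\bigl(\gamma_kh(\zeta)+\gamma_{k^*}h(-\zeta)\bigr)=\sum_{i=-3}^3d_{k,i}\,h(i)
\]
for every real polynomial $h$ of degree at most six.

Write $[g',f']^T=\bb M_k[g,f]^T$. Let $(\tilde g,\tilde f)$ be any complex pair, with polynomial $\tilde t$. Applying (\ref{eq:block}), and the last formula with $h=\tilde t\,t$, we get
\[
\re(\tilde gg'+\tilde ff')=\sum_{i=-3}^3d_{k,i}\,\tilde t(i)\,t(i).
\]
Since $(\tilde g,\tilde f)$ is arbitrary, this means that
\begin{equation}
[\re g',-\im g',\re f',-\im f']^T
=\bb A_{7\times4}^T\diag(d_{k,-3},\ldots,d_{k,3})\,\bb A_{7\times4}\,\bb z.
\label{eq:seven}
\end{equation}
A fixed integer matrix can be applied with a bounded number of additions. So a block with complex inputs takes seven multiplications and $O(1)$ additions.

\section{Discussion of computational complexity}
\label{sec:complexity}

\subsection{Numbers of multiplications and additions}

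\begin{theorem}\label{th:upper}
Let $a$ be any real number and $N=2^n\ge2$. With precomputed constants, the DFRHT can be computed
\begin{enumerate}
\item[(i)] for real data, with $3N-1$ multiplications and $3q_N+7N/2-4<\frac{33}{8}Nn+N$ additions;
\item[(ii)] for complex data, with $7N/2$ multiplications and $\frac{11}{2}Nn+O(N)$ additions;
\item[(iii)] for real data, with $3N-1$ multiplications, at most $3N$ shifts and at most $3Nn+3N\sqrt n+2N$ additions.
\end{enumerate}
\end{theorem}

\begin{proof}
For real data, (\ref{eq:algorithm}) applies $\bb Q_N$ to one real vector and $\bb Q_N^T$ to two. The blocks take $6(N/2-1)+5=3N-1$ multiplications and $5(N/2-1)+1$ additions. Adding $\bb x_N$ takes $N$ more additions. Lemma~\ref{lem:first} now gives (i), and Lemma~\ref{lem:second} gives (iii). For complex data each of $\bb Q_N$ and $\bb Q_N^T$ is applied to two real vectors, so (ii) follows from (\ref{eq:seven}) and Lemma~\ref{lem:first}. \qed
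\end{proof}

Table~\ref{tab:counts} compares part (i) with the direct method and with \cite{cm}. The entries for \cite{cm} are calculated from the formulas $N(3n+2)$ and $3Nn(n+1)/2$ of that paper. We make no numerical comparison with the $O(N)$ algorithm of \cite{cmpc}; instead we compare our counts with lower bounds.

\begin{table}[ht]
\caption{Numbers of real operations for a real input vector}
\label{tab:counts}
\begin{tabular}{rrrrrrr}
\hline\noalign{\smallskip}
&\multicolumn{3}{c}{multiplications}&\multicolumn{3}{c}{additions}\\
$N$&direct&\cite{cm}&proposed&direct&\cite{cm}&proposed\\
\noalign{\smallskip}\hline\noalign{\smallskip}
2&8&10&5&4&6&6\\
4&32&32&11&24&36&28\\
8&128&88&23&112&144&102\\
16&512&224&47&480&480&256\\
32&2048&544&95&1984&1440&684\\
64&8192&1280&191&8064&4032&1564\\
128&32768&2944&383&32512&10752&3804\\
256&131072&6656&767&130560&27648&8380\\
512&524288&14848&1535&523264&69120&19452\\
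1024&2097152&32768&3071&2095104&168960&41980\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\subsection{A lower bound for arbitrary algorithms}

We use the standard model of multiplicative complexity \cite{win,aw}. An algorithm is a straight-line program over the field of real rational functions of the real input coordinates. All real constants, additions, subtractions and multiplications by rational numbers are free. Every other multiplication or division is counted, and both of its operands may depend on the data. The program may be designed for one particular value of $a$.

Some orders, such as $a=0$, are plainly cheaper than others. We call $a$ \emph{regular} for the length $N$ if the numbers
\[
1,\qquad\cos l\pi a,\qquad\sin l\pi a\qquad(l=1,\ldots,N-1)
\]
are linearly independent over $\QQ(\sqrt2)$. A dependence makes $\omega$ a root of a nonzero polynomial of degree at most $2N-2$ over $\QQ(\sqrt2,j)$. Then $\omega$ is algebraic of degree less than $8N$ over $\QQ$. Hence all but countably many orders are regular. They include every rational $a$ whose reduced denominator $q$ has Euler function $\varphi(q)\ge8N$. They also include every algebraic irrational $a$, for which $\omega$ is transcendental by the Gelfond--Schneider theorem.

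\begin{lemma}\label{lem:independent}
Let $a$ be regular and let $\bb e_0,\ldots,\bb e_{N/2-1}$ be nonzero vectors in $\QQ(j)^2$. Then $1$ and the $2N$ real and imaginary parts of the entries of the vectors $\bb M_k\bb e_k$ are linearly independent over $\QQ$.
\end{lemma}

\begin{proof}
For $\bb e_k=[g,f]^T$ we have
\[
\bb M_k\bb e_k=\begin{bmatrix}g&f\\2f&g\end{bmatrix}\begin{bmatrix}p_k\\r_k\end{bmatrix}.
\]
The determinant $g^2-2f^2$ is nonzero because $\sqrt2\notin\QQ(j)$. So the four real numbers in question come from $\re p_k,\im p_k,\re r_k,\im r_k$ by an invertible rational map. It is therefore enough to consider a rational relation
\[
c+\sum_{k<N/2}\bigl(\alpha_k\re p_k+\beta_k\re r_k+\alpha_k'\im p_k+\beta_k'\im r_k\bigr)=0.
\]
By (\ref{eq:constants}), it is a relation over $\QQ(\sqrt2)$ between $1$ and the numbers $\cos l\pi a$, $\sin l\pi a$. We have $k^*\ge1$, and the coefficients of $\cos k^*\pi a$ and $\sin k^*\pi a$ are nonzero multiples of $\alpha_k-\sqrt2\beta_k$ and $\alpha_k'-\sqrt2\beta_k'$. By regularity both vanish. Thus $\alpha_k=\beta_k=\alpha_k'=\beta_k'=0$ for all $k$, and then $c=0$. \qed
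\end{proof}

The next proof uses Pan's substitution method \cite{pan}. It establishes a direct sum bound of the kind studied in \cite{aw}, and we give it in full for the case needed here.

\begin{theorem}\label{th:general}
Let $a$ be regular for the length $N$. Every algorithm for the DFRHT of order $a$ uses at least $7N/2$ counted operations for complex data and at least $5N/2$ for real data. In particular, the multiplicative complexity for complex data is exactly $7N/2$.
\end{theorem}

\begin{proof}
The matrix $\bb Q_N$ is rational and invertible. By (\ref{eq:algorithm}), we may therefore assume that the algorithm computes the product by $\diag(\bb M_0,\ldots,\bb M_{N/2-1})$. Each block has four real outputs, and four or two real inputs. Let $h_1,\ldots,h_M$ be the results of the counted operations, in order.

We restrict the input to affine subspaces $\Phi=\bb x^0+X$, where $\bb x^0$ is real and $X$ is spanned by rational vectors. Call $\Phi$ \emph{admissible} if the program, run on the rational functions on $\Phi$, never divides by the zero function. For such $\Phi$ we define:
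\begin{itemize}
\item $\mathcal L(\Phi)$, the $\QQ$-space of functions $c+\ell$ on $\Phi$, where $c\in\RR$ and $\ell$ is a linear form with rational coefficients;
\item $\mathcal E(\Phi)$, the $\QQ$-space spanned by $\mathcal L(\Phi)$ and the functions $h_1,\ldots,h_M$ on $\Phi$;
\item $J(\Phi)$, the set of blocks on whose inputs $X$ has nonzero projection.
\end{itemize}
All outputs belong to $\mathcal E(\Phi)$. Every member of $\mathcal L(\Phi)$ has a rational derivative along each rational vector of $X$. We prove by induction on $\dim X$ that
\begin{equation}
\dim_{\QQ}\mathcal E(\Phi)/\mathcal L(\Phi)\ \ge\ \dim X+3\,|J(\Phi)|.
\label{eq:potential}
\end{equation}

The case $X=0$ is trivial. If $X\ne0$, then by Lemma~\ref{lem:independent} some output has an irrational derivative along a rational vector of $X$. So there is a first $h_i$ that is not in $\mathcal L(\Phi)$. It equals $uv$ or $u/v$, where $u,v\in\mathcal L(\Phi)$ are not both constant. Put $w=v$ if $v$ is nonconstant, and $w=u$ otherwise. For a nonzero rational $c$, let $\Phi'$ be the hyperplane $w=c$ in $\Phi$. Its direction space $X'$ is spanned by rational vectors.

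For all but finitely many $c$, no numerator or denominator of a nonzero function occurring in the program vanishes identically on $\Phi'$. We choose such a $c$. Then $\Phi'$ is admissible, and restriction gives a surjective $\QQ$-linear map
\[
\mathcal E(\Phi)/\mathcal L(\Phi)\longrightarrow\mathcal E(\Phi')/\mathcal L(\Phi').
\]
On $\Phi'$ the function $h_i$ equals $cu$, $u/c$ or a constant. Hence the kernel of this map is nonzero.

Let $s=|J(\Phi)\setminus J(\Phi')|$ and take a rational vector $\bb e\in X\setminus X'$. Since $X=X'+\RR\bb e$, the vector $\bb e$ has a nonzero component in each of these $s$ blocks. The $4s$ outputs of these blocks are constant on $\Phi'$, so their classes lie in the kernel. By Lemma~\ref{lem:independent}, their derivatives along $\bb e$ are linearly independent over $\QQ$ modulo $\QQ$, so these classes are linearly independent. The kernel thus has dimension at least $\max(1,4s)\ge1+3s$. Together with the induction hypothesis for $\Phi'$, this proves (\ref{eq:potential}).

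Finally, let $\Phi$ be the whole input space. The left side of (\ref{eq:potential}) is at most $M$, and $|J(\Phi)|=N/2$. The dimension of $X$ is $2N$ for complex data and $N$ for real data. \qed
\end{proof}

\subsection{A sharp bound for single-stage algorithms with real data}

Consider a linear flow graph, made of additions, subtractions and multiplications by real constants, that computes the DFRHT for all $a$ in an interval of positive length. Each multiplier is either \emph{fixed} or \emph{tunable}. The constant of a tunable multiplier may be any function of $a$, and nothing else in the graph depends on $a$. We count the tunable multipliers and the fixed irrational ones.

We call the algorithm \emph{single-stage} if no directed path contains two tunable multipliers. A path may contain any number of fixed multipliers. This class contains every algorithm that scales the real eigen-coordinates by the eigenvalues, however the two changes of basis are factorized. It contains the algorithm of \cite{cm} and that of Section~\ref{sec:algorithm}.

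The following rank argument is related to those for matrix pencils \cite{jaja}. The additional point is to account for the fixed irrational multipliers.

\begin{theorem}\label{th:real}
The least number of counted multipliers in a single-stage DFRHT algorithm for real data is exactly $3N-1$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} gives the upper bound. For the lower bound, we write $[\,\cdot\,;\,\cdot\,]$ for vertical stacking. A single-stage algorithm with $m$ tunable multipliers gives a representation
\[
\bb T(a):=[\re\bb H_N^a;\ \im\bb H_N^a]=\bb T_0+\bb C\diag(\bb d(a))\,\bb B.
\]
Here $\bb B$ is $m\times N$, $\bb C$ is $2N\times m$, and $\bb T_0,\bb B,\bb C$ do not depend on $a$. We may assume that $\bb B$ has no zero row, since a multiplier that always receives zero can be deleted. Let $m_2$ be the number of fixed irrational multipliers reachable from a tunable one, and $m_1$ the number of the remaining fixed irrational multipliers. We must show that $m+m_1+m_2\ge3N-1$.

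\emph{Step 1.} The functions $1$, $\cos l\pi a$, $\sin l\pi a$ are linearly independent on every interval. By (\ref{eq:def}), each of the $2N-2$ matrices
\[
[\bb E_l;\bb 0],\qquad[\bb 0;\bb E_l]\qquad(l=1,\ldots,N-1)
\]
is therefore a finite combination $\sum_i\kappa_i\bb T(a_i)$ with $\sum_i\kappa_i=0$. So there is a subspace $\mathcal D\subseteq\RR^m$ of dimension $2N-2$ that the map $\bb d\mapsto\bb C\diag(\bb d)\bb B$ sends onto the span of these matrices.

\emph{Step 2.} Let $S$ be one of the sets $\{0,\ldots,N/2-1\}$ and $\{N/2,\ldots,N-1\}$, and let $\bb x=\sum_{l\in S}\xi_l\bb v_l$ with all $\xi_l\ne0$. Let $I$ be the support of $\bb B\bb x$, and let $\bb C_I$ consist of the columns of $\bb C$ indexed by $I$. The space $\diag(\bb B\bb x)\mathcal D\subseteq\RR^I$ has dimension at least $2N-2-(m-|I|)$. The matrix $\bb C_I$ maps it onto
\[
\mathcal Y=\operatorname{span}\{[\bb v_l;\bb 0],\,[\bb 0;\bb v_l]:\ l\in S,\ l\ne0\}.
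\]
Hence its dimension is at most $\dim\mathcal Y+|I|-\rank\bb C_I$. Comparing the two estimates, we get
\begin{equation}
m\ \ge\ 2N-2-\dim\mathcal Y+\rank\bb C_I.
\label{eq:m}
\end{equation}

\emph{Step 3.} Suppose that the column space of $\bb C_I$ contains $[\bb v_l;\bb 0]$ and $[\bb 0;\bb v_l]$ for all $l\ge N/2$. We claim that
\begin{equation}
\rank\bb C_I\ge2N-m_2.
\label{eq:rank}
\end{equation}
Set the input to zero and treat the results of the tunable multipliers as free variables. Every output is then a rational combination of these variables and of the results of the $m_2$ multipliers reachable from them. Thus $\bb C=\bb C_0+\bb R\bb C_1$, where $\bb C_0$ and $\bb R$ are rational and $\bb R$ has $m_2$ columns.

The rational vectors $\bb z$ with $\bb z^T\bb R=\bb 0$ form a $\QQ$-space of dimension at least $2N-m_2$, and $\bb z^T\bb C_I$ is rational for each of them. If $\bb z^T\bb C_I=\bb 0$, both halves of $\bb z$ are orthogonal to every $\bb v_l$ with $l\ge N/2$. By conjugation they are orthogonal to all $\bb v_l$, so $\bb z=\bb 0$. The row space of $\bb C_I$ therefore contains at least $2N-m_2$ rational vectors that are independent over $\QQ$, and hence over $\RR$. This proves (\ref{eq:rank}).

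\emph{Step 4.} If $m_1\ge1$, take $S=\{N/2,\ldots,N-1\}$. Then $\dim\mathcal Y=N$, and Step~3 applies because $\mathcal Y$ lies in the column space of $\bb C_I$. From (\ref{eq:m}) and (\ref{eq:rank}) we get $m+m_2\ge3N-2$, as required.

If $m_1=0$, no irrational multiplier precedes a tunable one, so $\bb B$ is rational. Take $S=\{0,\ldots,N/2-1\}$. By conjugation, no row of $\bb B$ is orthogonal to all $\bb v_l$ with $l\in S$. We can therefore choose the $\xi_l$ so that $\bb B\bb x$ has no zero entry. Then $\bb C_I=\bb C$, and Step~3 applies by Step~1. Now $\dim\mathcal Y=N-2$, so $m+m_2\ge3N$. \qed
\end{proof}

\subsection{The total number of operations}

We now consider linear algorithms and charge one unit for every addition, subtraction and multiplication by a constant, rational or not. Let $L_a(N)$ be the least cost of the DFRHT of order $a$ for real data. Let $W(N)$ be the least cost of applying $\bb F^{\otimes n}$ to a real vector, and $W_{\QQ}(N)$ the least cost when only rational constants are allowed. Both $W$ and $W_{\QQ}$ are at least $N$, and padding with zeros shows that both are nondecreasing.

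We quote one result. It is proved in \cite[Sect.~2]{oai} that the $n$-th Kronecker power of
\[
\bb K=\frac12\begin{bmatrix}1+j&1-j\\1-j&1+j\end{bmatrix}
\]
can be applied to a complex vector with $O(Nn^\theta)$ additions, subtractions and multiplications by constants from $\QQ(j)$, for an absolute constant $0<\theta<1-10^{-13}$. We have $\bb F=(1-j)\diag(1,j)\,\bb K\diag(1,j)$, and an operation with a constant from $\QQ(j)$ is a bounded number of real operations with rational constants. Hence
\begin{equation}
W_{\QQ}(N)=O(Nn^\theta).
\label{eq:oai}
\end{equation}
The reduction between Kronecker powers in the next proof is of the kind used by Alman \cite{alm}.

\begin{theorem}\label{th:total}
The following statements hold with absolute implied constants.
\begin{enumerate}
\item[(i)] For every $a$, the DFRHT can be computed with $O(W_{\QQ}(N))$ operations, and hence with $O(N(\log N)^\theta)$. At most $3N-1$ of them for real data, and at most $7N/2$ for complex data, are multiplications by irrational constants.
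\item[(ii)] For every $a$ we have $L_a(N)=O(W(N))$. If $a$ is not an even integer, then also $W(N)\le3L_a(N)+O(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use (\ref{eq:algorithm}) with the matrix $\widetilde{\bb Q}_N$ of Lemma~\ref{lem:second}. By (\ref{eq:pair}), its two diagonal stages take $O(N)$ operations with rational constants. Its two nondiagonal stages apply a Kronecker power $\bb Z^{\otimes(n-1)}$ separately to the first and to the second components of the pairs. Here $\bb Z$ is a rational $2\times2$ matrix with exactly one zero entry. Every such matrix is obtained from
\[
\bb F\diag(1,3)\,\bb F\diag(1,2)\,\bb F=\begin{bmatrix}0&8\\6&-10\end{bmatrix}
\]
by permuting rows and columns and scaling them by rational numbers. So $\bb Z^{\otimes(n-1)}$ and its transpose each take three products by $\bb F^{\otimes(n-1)}$ and $O(N)$ rational multiplications. The blocks $\bb M_k$ take $O(N)$ operations in all, with the numbers of multiplications found in Theorem~\ref{th:upper}. Computing the products by $\bb F^{\otimes(n-1)}$ optimally with rational constants gives (i). Computing them optimally with real constants gives the first part of (ii).

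If $a$ is an odd integer, then $\bb H_N^a=\bb H_N$ and the second part of (ii) is clear. Suppose that $a$ is not an integer, and put
\[
\bb G_N=\begin{bmatrix}0&-1\\1&0\end{bmatrix}\otimes\bb I_{N/2}.
\]
A quarter turn exchanges the directions of $\bb u_0$ and $\bb u_1$. So $\bb G_N$ changes $s_n$ in (\ref{eq:eigen}), and $\bb G_N\bb E_k\bb G_N^T=\bb E_{k+(-1)^k}$. It follows that
\[
\bb G_N\bb H_N^{-a}\bb G_N^T\bb H_N^a
=\sum_{k=0}^{N-1}\omega^{-(-1)^k}\bb E_k
=\cos(\pi a)\,\bb I_N+j\sin(\pi a)\,\bb H_N.
\]
The matrix $\bb H_N^{-a}$ is the complex conjugate of $\bb H_N^a$. The left side can therefore be applied to a real vector with three real-input transforms of order $a$ and $O(N)$ further operations. Since $\sin\pi a\ne0$, rescaling the imaginary part of the result gives the product by $\bb F^{\otimes n}$. \qed
\end{proof}

The constant implied in (\ref{eq:oai}) is enormous, so Theorem~\ref{th:total} is an asymptotic statement; at practical lengths one would use Theorem~\ref{th:upper}. For the Fourier transform, the saving in the exponent has since been raised above $0.003$ \cite{yl}. By part (ii), every improvement in the order of growth for the ordinary Hadamard transform passes to the DFRHT.

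\section{Summary}

Pairing the eigenvectors of the Hadamard matrix under $\sqrt2\mapsto-\sqrt2$ reduces the DFRHT, by additions alone, to $N/2$ blocks of order two. The resulting algorithm takes $3N-1$ real multiplications for real data and $7N/2$ for complex data. The count for complex data is the exact minimum for every regular order. The count for real data is the exact minimum among single-stage algorithms. If multiplications by rational constants are admitted, the total number of operations can be made $o(N\log N)$ with no increase in the number of irrational multiplications. For unrestricted algorithms on real data and regular orders, we have shown only that the minimum lies between $5N/2$ and $3N-1$. These bounds agree for $N=2$, and the exact value for larger $N$ remains open.

\end{document}
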